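\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Ac}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Off}{\mathrm{Off}}
\newcommand{\dl}[2]{D(#1\,\|\,#2)}

\title{What Does Solomonoff's Predictor Write?\\
Noise Above Temperature One, the Halting Problem Below It}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A language model writes by drawing a symbol at a temperature $T$ and feeding
it back as context. We ask what Solomonoff's predictor writes when it is run
in the same way. For every universal prior, the answer changes abruptly at
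$T=1$. Above one, the law of the sample is equivalent to the uniform measure,
so the sample is almost surely Martin-L\"of random. Its randomness deficiency
exceeds $k$ with probability
$\exp(-\Theta(k^{1-1/T}2^{-K(\lfloor\log k\rfloor)/T}))$. The entropy missing
from the whole infinite sample is finite, and grows like
$(T-1)^{-(1+o(1))/(T-1)}$ as $T\downarrow1$. Below one, every limit-computable
sequence is printed, with padding, with positive probability, and after a
suitable finite prompt greedy decoding prints the halting sequence. At exactly
one, the sample almost surely computes neither the halting problem nor a
completion of Peano arithmetic. Thus Solomonoff's predictor solves the halting
problem with positive probability if and only if it is sampled at a temperature
below one.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Solomonoff's predictor $M$ learns every computable source at a bounded total
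cost~\cite{solomonoff1978}, and language models are often compared with it.
Ozelim, Uthamacumaran and Zenil~\cite{ouz2026} bring a feature of deployment
into this comparison: they apply a sampling temperature $T$ to the conditionals
of $M$. They show that the resulting predictor $M_T$ keeps Solomonoff's bound
only at $T=1$. For $T>1$ its loss on a fixed computable sequence has the order of
the tempered Kraft sum
\begin{equation}
\label{eq:Sigma}
\Sigma_T(n):=\sum_{t=1}^{n}2^{-K(t)/T}.
\end{equation}
These results score $M_T$ on data that come from elsewhere. But temperature is
used in order to generate, and a generator reads its own output. What does a
sample from $M_T$ look like?

The usual guarantee does not say. The measure $M_T$ is built from ratios of
values of $M$ and comes with no approximation from below. Universality therefore
gives no direct reason to expect that $M$ learns the law of its own samples. It
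also leaves open whether a sample can reveal some of the incomputable information
in those ratios. We settle the second point at every temperature and describe
the law itself above temperature one.

\paragraph{Contributions.}
The results hold for every universal semimeasure and every finite alphabet.
\begin{enumerate}
\item[(i)] \emph{Heating} (Section~\ref{sec:hot}). For $T>1$, $M_T$ has the same
null sets as the uniform measure. We give matching upper and lower tails for the
randomness deficiency, and the growth of the total entropy deficit as
$T\downarrow1$. The lower bound of order $\Sigma_T(n)$ in~\cite{ouz2026}
extends from computable sequences to all strings, with one constant.
\item[(ii)] \emph{Cooling} (Section~\ref{sec:cold}). A single padded copy of the
halting sequence has positive probability at every $T<1$. For computable $T<1$,
the sequences that the sample computes with positive probability are exactly the
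limit-computable ones.
\item[(iii)] \emph{Temperature one} (Section~\ref{sec:one}). Every normalisation
of $M$ gives probability zero to the sequences that compute a completion of
Peano arithmetic. This extends the theorem of Jockusch and
Soare~\cite{js1972} from coin flips to Solomonoff's normalised measure, and it
makes the threshold in (ii) exact.
\end{enumerate}

\paragraph{How to read the paper.}
Section~\ref{sec:background} sets up notation and lists the known results used.
Sections~\ref{sec:hot}--\ref{sec:one} state and explain the theorems, and
Appendices~\ref{app:hot}--\ref{app:one} prove them.
Appendix~\ref{app:provenance} records the nearest earlier work and the borrowed
ideas.

\paragraph{What is and is not claimed.}
The theorems are about the ideal predictor. Abrupt changes with temperature have
been reported for trained models~\cite{arnold2024,nakaishi2024}, and nothing here
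is offered as an explanation of those measurements. The second result also gives
no algorithm for the halting problem, since sampling from $M_T$ is itself an
incomputable operation.

\section{Background and the tempered law}
\label{sec:background}

The alphabet is $\Ac=\{0,\dots,V-1\}$ with $V\ge2$, and $\log$ has base~$2$. We
write $\epsilon$ for the empty string, $\sqsubseteq$ for the prefix order, and
$[x]$ for the set of infinite sequences extending $x$. Every string counts as an
extension of itself. An \emph{antichain} is a set of pairwise incomparable
strings. The uniform measure is $\lambda(x)=V^{-|x|}$.

A \emph{semimeasure} is a function $\nu\ge0$ on strings with $\nu(\epsilon)\le1$
and $\sum_a\nu(xa)\le\nu(x)$. Put $\nu(y\mid x):=\nu(xy)/\nu(x)$. For an
antichain $E$ put $\nu(E):=\sum_{y\in E}\nu(y)$. If all members of $E$ extend
$x$, then $\nu(E)\le\nu(x)$.

\begin{definition}[Universal prior and tempered law]
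Fix a lower-semicomputable semimeasure $M$ that is \emph{universal}: for every
lower-semicomputable semimeasure $\nu$ there is $c>0$ with $M\ge c\nu$. For $T>0$
let $\beta:=1/T$, and let $M_T$ be the probability measure on $\Ac^\infty$ with
conditionals
\[
M_T(a\mid x):=\frac{M(xa)^{\beta}}{\sum_bM(xb)^{\beta}} .
\]
The same formula defines $P_T$ for any positive semimeasure $P$.
\end{definition}

The prior defined by a universal monotone machine is
universal~\cite{zl1970,lv2019}, and $M_1$ is Solomonoff's normalisation. We fix
a rational $c_0\in(0,1]$ with $M\ge c_0\lambda$. Put
\[
r(x):=\frac{M(x)}{\lambda(x)},\qquad d(X):=\sup_n\log r(X_{1:n}).
\]
The \emph{randomness deficiency} $d(X)$ is the largest number of bits that $M$
saves on a prefix of $X$. It is finite exactly when $X$ is Martin-L\"of
random~\cite{levin1973}. As in~\cite{ouz2026}, the loss of a measure $q$ on a
string $x$ is $-\log q(x)$, and its total regret on a source $\mu$ is
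$R_\infty(q;\mu)=\dl{\mu}{q}$.

\begin{fact}[Coding theorem; \cite{lv2019}]
\label{fact:coding}
Let $K$ be prefix complexity on the nonnegative integers. Then $2^{-K}$ is lower
semicomputable and has sum at most one. Every nonnegative lower-semicomputable
function with finite sum is at most a constant times $2^{-K}$. Also
$|K(i)-K(j)|\le2\log(1+|i-j|)+O(1)$.
\end{fact}

\begin{fact}[Ville's inequality and L\'evy's law; \cite{williams1991}]
\label{fact:martingale}
A nonnegative supermartingale started at $u$ ever exceeds $v>0$ with probability
at most $u/v$. For a probability measure $Q$ and a Borel set $G$,
$Q(G\mid X_{1:n})\to\mathbf 1_G(X)$ for $Q$-almost every $X$.
\end{fact}

\begin{fact}[Majority vote; \cite{dmss1956,sacks1963}]
\label{fact:vote}
Let $Q$ be a probability measure whose cylinder probabilities are uniformly
computable from an oracle $O$. If the sequences that compute $w$ have positive
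$Q$-probability, then $O$ computes $w$.
\end{fact}

\noindent This is the relativised form of the classical statement, with the same
proof. One reduction succeeds with positive probability. By L\'evy's law it
succeeds with probability above $2/3$ on some cylinder, and there each symbol of
$w$ is found by a majority vote.

\section{What heating leaves}
\label{sec:hot}

In this section and in Appendix~\ref{app:hot}, $c$ and $C$ are positive constants
that may change from line to line. They depend on $M$, $V$ and the machine
defining $K$, but not on $T$.

\begin{theorem}[Melting]
\label{thm:melt}
Let $T>1$.
\begin{enumerate}
\item[\textup{(i)}] \textup{(Equivalence.)} $M_T$ and $\lambda$ have the same
null sets, and the density $f_T:=dM_T/d\lambda$ is at least $c_0$.
\item[\textup{(ii)}] \textup{(Tails.)} For $Y=d$ and for $Y=\log f_T$, and for
every integer $k\ge1$,
\[
\exp\bigl(-CT\,\Sigma_T(k)\bigr)\;\le\;M_T\{Y>k\}\;\le\;
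C\exp\bigl(-c\,\Sigma_T(k)\bigr).
\]
\item[\textup{(iii)}] \textup{(The exponent.)} Up to factors that depend on $T$
but not on $k$, $\Sigma_T(k)$ equals
$k^{1-1/T}\,2^{-K(\lfloor\log k\rfloor)/T}$.
\end{enumerate}
\end{theorem}

\noindent(Proof: Appendix~\ref{app:hot}.)

\paragraph{In words.}
At any temperature above one, the sample has every property that fair dice have
almost surely. No test on the entire infinite output can tell the two apart
without error. Every prompt has positive probability, so the same holds after
any prompt.

The reason is a property of $M$ as a gambler against the uniform measure. It
contains strategies that stop betting after a gain of $k$ bits, with weights of
about $1/k$, up to logarithmic factors. Those weights must be summable. Heating
raises them to about $k^{-1/T}$, which is not summable. Each further bit of
compression then carries a chance of being one of the last, and eventually one
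of these chances is taken.

\begin{corollary}[Loss on arbitrary data]
\label{cor:loss}
Let $T>1$. For every $n\ge1$,
\[
c\,\Sigma_T(n)-C\;\le\;\min_{x\in\Ac^n}\bigl(-\log M_T(x)\bigr)\;\le\;
C\,\Sigma_T(n).
\]
Moreover, $R_\infty(M_T;\mu)=\infty$ for every source $\mu$ that is not
absolutely continuous with respect to $\lambda$.
\end{corollary}

\noindent(Proof: Appendix~\ref{app:hot}.)

The lower bound in \cite[Corollary~8.2]{ouz2026} concerns a computable sequence
$z$ and carries a factor $2^{-K(z)/T}$. Corollary~\ref{cor:loss} needs neither
the hypothesis nor the factor.

How much structure does the sample hold in total? With $H$ the Shannon entropy
and $X\sim M_T$, define the \emph{entropy deficit}
\[
\Delta(T):=\lim_{n\to\infty}\bigl(n\log V-H(X_{1:n})\bigr)=\dl{M_T}{\lambda}.
\]

\begin{theorem}[The approach to temperature one]
\label{thm:critical}
$\Delta(T)$ is finite for every $T>1$. As $T\downarrow1$,
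\[
\log\Delta(T)=(1+o(1))\,\frac1{T-1}\log\frac1{T-1}.
\]
\end{theorem}

\noindent(Proof: Appendix~\ref{app:hot}.)

The leading term is the same for all universal priors and all alphabets. The
divergence is faster than any exponential in $1/(T-1)$.

One might expect any predictor with Solomonoff's regret bound to melt. That is
false, so the proof has to use more than the regret bound. What it uses is that
$M$ can be approximated from below.

\begin{proposition}[Dominance does not suffice]
\label{prop:dominance}
There is a semimeasure $P\ge M/2$ such that, for every $T>1$, $P_T$ gives
positive probability to a $\lambda$-null set.
\end{proposition}

\noindent(Proof: Appendix~\ref{app:hot}.)

\section{What cooling can print}
\label{sec:cold}

A sequence $w=w_1w_2\cdots$ is \emph{limit-computable} if $w_e=\lim_sw_{e,s}$
for a computable array of symbols. Equivalently, the halting problem computes
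$w$. The \emph{halting sequence}, whose $e$th bit says whether the $e$th program
halts, is an example. We use one fixed rule for removing padding.

\begin{definition}[Printing]
\label{def:print}
Put $\ell_e:=(e+1)^2$. Read a sequence $z$ from left to right in rounds
$e=1,2,\dots$. In round $e$, discard symbols until $\ell_e$ consecutive zeros
have been read in that round. Then output the next symbol and end the round. If
the output is $w$, we say that $z$ \emph{prints} $w$.
\end{definition}

The odds that $M$ gives against the $t$th symbol of $z$ are
\[
\eps_t(z):=\frac{\sum_{a\ne z_t}M(z_{<t}a)}{M(z_{1:t})}.
\]

\begin{theorem}[Printing in the limit]
\label{thm:print}
\leavevmode
\begin{enumerate}
\item[\textup{(i)}] Every limit-computable $w$ is printed by a sequence $z$ with
$\sum_t\eps_t(z)^\beta<\infty$ for all $\beta>1$. This one sequence has
$M_T(\{z\})>0$ for every $T<1$.
\item[\textup{(ii)}] For each $T<1$ there are an integer $p$ and a sequence $z$
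with $M_T(\{z\})>0$ that prints the halting sequence, the $e$th bit appearing
within the first $O(e^{p})$ symbols.
\end{enumerate}
\end{theorem}

\noindent(Proof: Appendix~\ref{app:cold}.)

\paragraph{In words.}
Below temperature one, the predictor has finite total loss on a sequence that
spells out the halting problem. With positive probability it writes that whole
sequence unprompted.

The construction offers a tiny share of its mass to a tentative answer and keeps
the rest in reserve, in case the answer changes. If $M$ puts too much mass on or
near the offer, the construction abandons it, and $M$ loses proportionally more
than the construction does. Since $M$ is universal, it can afford this only
finitely often in each round. Every abandoned offer leaves a small prediction
error behind. The errors may have an infinite sum, but their powers above the
first are summable.

\begin{corollary}[Prompts and computational power]
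\label{cor:cold}
Let $z$ be as in Theorem~\ref{thm:print}\textup{(i)}.
\begin{enumerate}
\item[\textup{(i)}] For $T<1$, the probability that $M_T$ continues the prompt
$z_{1:n}$ by the rest of $z$ tends to one as $n\to\infty$.
\item[\textup{(ii)}] After every sufficiently long prompt $z_{1:n}$, greedy
decoding produces the rest of $z$. So does top-$p$ sampling, for any fixed $p<1$
and at any fixed temperature.
\item[\textup{(iii)}] For computable $T<1$, a sample from $M_T$ computes a given
sequence with positive probability if and only if that sequence is
limit-computable.
\end{enumerate}
\end{corollary}

\noindent(Proof: Appendix~\ref{app:cold}.)

\section{What temperature one cannot compute}
\label{sec:one}

Call $X$ \emph{PA-complete} if every partial computable function with values in
$\{0,1\}$ has a total $\{0,1\}$-valued extension computable from $X$. These are
the sequences that compute a complete consistent extension of Peano
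arithmetic~\cite[\S2.21]{dh2010}. They include every sequence that computes the
halting problem.

A randomised algorithm produces such a sequence with probability
zero~\cite{js1972,levin2013}. This does not settle the question for $M_1$, which
is incomputable and can exceed $M$ by an unbounded factor~\cite{lhg2011}. We use
a statement about individual sequences instead.

\begin{theorem}[PA-complete sequences pass close to traps]
\label{thm:traps}
There are uniformly enumerable sets of strings $W_0,W_1,\dots$ with the following
property. For every PA-complete $X$ there is an $i$ such that
\begin{enumerate}
\item[\textup{(i)}] no prefix of $X$ lies in $W_i$, and
\item[\textup{(ii)}] for infinitely many prefixes $x$ of $X$, some finite
antichain $E\subseteq W_i$ of extensions of $x$ has $M(E)\ge M(x)/8$.
\end{enumerate}
\end{theorem}

\begin{corollary}[The threshold is exact]
\label{cor:one}
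Let $Q$ be a probability measure with $Q(a\mid x)\ge M(a\mid x)$ for all $x$ and
$a$. Then the PA-complete sequences form a $Q$-null set. They also form an
$M_T$-null set for every $T\ge1$. Hence a sample from $M_T$ computes the halting
problem with positive probability if and only if $T<1$.
\end{corollary}

\noindent(Proofs: Appendix~\ref{app:one}.)

\paragraph{In words.}
To compute a completion of arithmetic, a sequence must avoid one fixed trap
forever. Infinitely often, $M$ gives it at least one chance in eight of falling
in. At temperature one the sampler runs these risks at full strength, and almost
surely fails.

In particular, the condition $\beta>1$ in Theorem~\ref{thm:print} is sharp. Since
$M_1(\{z\})=\prod_t(1+\eps_t(z))^{-1}$, every $z$ that prints the halting
sequence has $\sum_t\eps_t(z)=\infty$.

\section{Discussion}

Table~\ref{tab:summary} sets what was known about $M_T$ as a predictor beside
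what is proved here about it as a generator.

\begin{table}[ht]
\centering\small
\begin{tabular}{l p{0.33\linewidth} p{0.47\linewidth}}
\hline
 & \textbf{As a predictor}~\cite{ouz2026} & \textbf{As a generator}\\
\hline
$T>1$ & unbounded loss on every computable sequence & equivalent to uniform
noise; by Fact~\ref{fact:vote}, computes no given incomputable sequence with
positive probability\\[2pt]
$T=1$ & finite regret on every computable source & almost surely computes no
completion of arithmetic\\[2pt]
$T<1$ & finite loss on computable sequences; linear regret on computable i.i.d.\
sources not uniform on their support & prints each limit-computable sequence
with positive probability\\
\hline
\end{tabular}
\caption{Solomonoff's predictor in the three temperature regimes.}
\label{tab:summary}
\end{table}

\paragraph{Limitations.}
The probabilities in Theorem~\ref{thm:print} depend on $M$ and may be very
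small. We give no bound on the length of the prompt in Corollary~\ref{cor:cold}.
Below temperature one we determine what the sample can compute, but we do not
describe a typical sample. At temperature one we exclude completions of
arithmetic, without classifying the weaker sequences that can be computed.

\paragraph{Conclusion.}
Temperature one is the only temperature at which Solomonoff's bound survives. It
is also a sharp boundary for what the predictor can write. Any heating reduces
its infinite output to noise with a finite entropy deficit. Any cooling lets it
print everything that is computable in the limit.

\appendix

\section{Heating}
\label{app:hot}

Throughout this appendix $T>1$, so $\beta<1$. For an integer $k\ge1$ put
\[
\phi(k):=2^{-i-K(i)},\qquad i=\lfloor\log k\rfloor .
\]
The function $\phi$ is lower semicomputable, and
$\sum_k\phi(k)=\sum_i2^{-K(i)}\le1$.

\begin{lemma}[Weights]
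\label{lem:weights}
\leavevmode
\begin{enumerate}
\item[\textup{(i)}] For $k\le l$, $c\,(k/l)^2\le\phi(l)/\phi(k)\le C$.
\item[\textup{(ii)}] $c\,\Sigma_T(n)\le\sum_{k\le n}\phi(k)^\beta\le
C\,\Sigma_T(n)$. Also $\Sigma_T(mn)\le Cm\,\Sigma_T(n)$ for integers $m\ge1$.
\item[\textup{(iii)}] Theorem~\ref{thm:melt}\textup{(iii)} holds. In particular
$\Sigma_T(n)=n^{1-\beta+o(1)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $h=\lfloor\log l\rfloor-\lfloor\log k\rfloor$, so that $2^h\le2l/k$. By
Fact~\ref{fact:coding}, the ratio lies between $c\,2^{-h}(1+h)^{-2}$ and
$C\,2^{-h}(1+h)^2$. The first is at least a constant times $4^{-h}$, and the
second is bounded.

(ii) Write $S(n):=\sum_{k\le n}\phi(k)^\beta$. By (i),
$\phi(l)\le C\phi(\lceil l/m\rceil)$, so $S(mn)\le Cm\,S(n)$.
Fact~\ref{fact:coding} gives $\phi(k)\le C2^{-K(k)}$, so $S\le C\,\Sigma_T$. It
also gives $\sum_{2^i\le k<2^{i+1}}2^{-K(k)}\le C2^{-K(i)}$. By concavity of
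$u\mapsto u^\beta$,
\[
\sum_{2^i\le k<2^{i+1}}2^{-\beta K(k)}\le2^i\bigl(C\,2^{-i-K(i)}\bigr)^\beta
=C^\beta\sum_{2^i\le k<2^{i+1}}\phi(k)^\beta .
\]
Hence $\Sigma_T(n)\le C\,S(2n)$, which is at most a constant times $S(n)$. The
bound on $\Sigma_T(mn)$ now follows from the one on $S(mn)$.

(iii) Let $j=\lfloor\log n\rfloor$. By (i),
$S(n)\ge c\,n\phi(n)^\beta\ge c\,2^{(1-\beta)j-\beta K(j)}$. Conversely,
\[
S(n)\le\sum_{i\le j}2^{(1-\beta)i-\beta K(i)}
\le C\,2^{(1-\beta)j-\beta K(j)}\sum_{h\ge0}2^{-(1-\beta)h}(1+h)^2 ,
\]
and the last series converges. Apply (ii), and note that $K(j)=O(\log(j+2))$.
\end{proof}

\begin{lemma}[Little of a gain is given back; after \cite{gacs1980,dawid2011}]
\label{lem:floor}
Let $k\ge1$ be an integer and $r(x)\le2^k$. Then $r(xy)\ge c\,\phi(k)\,r(x)$ for
every string $y$.
\end{lemma}

\begin{proof}
Let $U_j$ be the union of the cylinders $[u]$ with $r(u)>2^j$. These sets are
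uniformly effectively open, because $M$ is lower semicomputable. Since $r$ is a
$\lambda$-supermartingale with $r(\epsilon)\le1$, Ville's inequality gives
$\lambda(U_j)\le2^{-j}$. Therefore
\[
\nu(u):=\sum_{j\ge1}\phi(j)\,2^j\,\lambda\bigl(U_j\cap[u]\bigr)
\]
is a lower-semicomputable semimeasure, and $M\ge c\nu$.

If $r(x)\le2$, then $r(xy)\ge c_0\ge c_0\,\phi(k)\,r(x)/2$. Otherwise choose $j$
with $2^j<r(x)\le2^{j+1}$, so that $1\le j<k$. Then $[xy]\subseteq U_j$, whence
$r(xy)\ge c\,\phi(j)2^j\ge c\,\phi(j)\,r(x)/2$. By Lemma~\ref{lem:weights}(i),
$\phi(j)\ge\phi(k)/C$.
\end{proof}

For any positive semimeasure $P$, concavity gives
$\sum_bP(b\mid x)^\beta\le V^{1-\beta}$. Thus
$P_T(a\mid x)\ge V^{-1}(V\,P(a\mid x))^\beta$. Multiplying along a string $y$,
\begin{equation}
\label{eq:holder}
P_T(y\mid x)\;\ge\;\lambda(y)\Bigl(\frac{P(y\mid x)}{\lambda(y)}\Bigr)^{\beta}.
\end{equation}
For $P=M$ the ratio in brackets is $r(xy)/r(x)$. Lemma~\ref{lem:floor} then gives
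\begin{equation}
\label{eq:minor}
r(x)\le2^k\quad\Longrightarrow\quad
M_T(\,\cdot\mid x)\;\ge\;c\,\phi(k)^\beta\,\lambda .
\end{equation}
This holds on cylinders, and hence on all Borel sets of continuations.

\begin{proof}[Proof of Theorem~\ref{thm:melt}]
Clause (iii) is Lemma~\ref{lem:weights}(iii). Put $F(x):=M_T(x)/\lambda(x)$.
By \eqref{eq:holder} at the empty context,
\begin{equation}
\label{eq:Fr}
F(x)\ge r(x)^\beta\ge c_0 .
\end{equation}

\emph{Upper tails.} Let $Z$ be either $r$ or $F$. In both cases $Z$ is a
nonnegative $\lambda$-supermartingale with $Z(\epsilon)\le1$ and
$Z(xa)\le V\,Z(x)$. By \eqref{eq:Fr}, for $k\ge0$ the inequality $Z(x)\le2^k$
implies $r(x)\le2^{Tk}$. Set
\[
g:=\lceil\log V\rceil+1,\qquad m:=\lceil T\rceil g,\qquad
p_k:=M_T\bigl\{\sup\nolimits_nZ(X_{1:n})>2^k\bigr\}.
\]
Let $k\ge1$, and let $x$ be a minimal string with $Z(x)>2^k$. Then
$Z(x)\le2^{k+g-1}\le2^{gk}$, so $r(x)\le2^{mk}$. By \eqref{eq:minor} and
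Lemma~\ref{lem:weights}(i),
\[
M_T(\,\cdot\mid x)\ge c\,m^{-2\beta}\phi(k)^\beta\lambda .
\]
The factor $m^{2\beta}\le(2Tg)^{2/T}$ is bounded over all $T>1$. By Ville's
inequality, a uniformly drawn continuation of $x$ keeps $Z\le2^{k+g}$ forever
with probability at least $1/2$. Summing over the minimal strings $x$ gives
\[
p_{k+g}\le\bigl(1-c\,\phi(k)^\beta\bigr)\,p_k .
\]
Iterate this along a residue class modulo $g$ that carries at least a fraction
$1/g$ of $\sum_{k\le n}\phi(k)^\beta$. Since $p_k$ is nonincreasing,
Lemma~\ref{lem:weights}(ii) gives $p_{n+g}\le\exp(-c\,\Sigma_T(n))$. Each term of
\eqref{eq:Sigma} is at most one, so
\begin{equation}
\label{eq:pk}
p_k\le C\exp\bigl(-c\,\Sigma_T(k)\bigr)\qquad(k\ge1).
\end{equation}
For $Z=r$ this is the upper bound for $d$.

\emph{Equivalence.} Let $G_k:=\{X:\sup_nF(X_{1:n})\le2^k\}$. A cylinder $[x]$
either misses $G_k$ or has $M_T(x)\le2^k\lambda(x)$. So the restriction of $M_T$
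to $G_k$ is at most $2^k\lambda$. By \eqref{eq:pk} with $Z=F$, $M_T(G_k)\to1$.
Hence $M_T\ll\lambda$, and \eqref{eq:Fr} gives $M_T\ge c_0\lambda$. By martingale
convergence, $f_T(X)=\lim_nF(X_{1:n})$ almost surely. Thus \eqref{eq:pk} also
gives the upper bound for $\log f_T$.

\emph{Lower tails.} We first repeat an estimate from~\cite{ouz2026}. The function
$h(t):=\sum_{a\ne0}M(0^{t-1}a)$ is lower semicomputable and has sum at most one,
so $h(t)\le C2^{-K(t)}$. By universality $M(0^t)\ge c$. Therefore
\begin{equation}
\label{eq:zeros}
-\ln M_T(0^n)\le\sum_{t\le n}V\Bigl(\frac{h(t)}{M(0^t)}\Bigr)^{\beta}
\le C\,\Sigma_T(n).
\end{equation}
Next, $c\,2^n\le r(0^n)\le2^{gn}$, and $\phi(gn)\ge c/n^2$ by
Lemma~\ref{lem:weights}(i). By Lemma~\ref{lem:floor}, there is a constant $C_1$
such that every extension $y$ of $0^n$ has $\log r(y)\ge n/2-C_1$. Take $n=m'k$
with $m':=\lceil2T+2C_1\rceil+1\le CT$. Then $n/2-C_1>Tk$. By \eqref{eq:Fr}, both
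$d$ and $\log f_T$ exceed $k$ almost everywhere on $[0^n]$. Finally,
\eqref{eq:zeros} and Lemma~\ref{lem:weights}(ii) give
$M_T(0^n)\ge\exp(-CT\,\Sigma_T(k))$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:loss}]
The upper bound is \eqref{eq:zeros}. For the lower bound we may assume $n\ge2$.
Let $|x|=n$ and $k=\lfloor n/2\rfloor$. If $F(x)>2^k$, then
$M_T(x)\le C\exp(-c\,\Sigma_T(k))$ by \eqref{eq:pk}, and
$\Sigma_T(n)\le C\,\Sigma_T(k)$ because $n\le3k$. Otherwise
$M_T(x)\le2^{-n/2}\le2^{-\Sigma_T(n)/2}$. For the last claim, finite regret
implies $\mu\ll M_T\ll\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:critical}]
The deficit $\Delta(T)$ is the $M_T$-expectation of $\log f_T$, and
$\log f_T\ge\log c_0$. So $\Delta(T)$ differs by at most $C$ from
$\sum_{k\ge1}M_T\{\log f_T>k\}$, which converges by Theorem~\ref{thm:melt}. Now
let $T\le2$ and $\theta:=1-\beta$. Then $\theta\sim T-1$ as $T\downarrow1$.

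\emph{Lower bound.} Concavity and $\sum_t2^{-K(t)}\le1$ give
$\Sigma_T(k)\le k^\theta$. For $k\le\theta^{-1/\theta}$ this is at most
$1/\theta$. Hence $\Delta(T)+C\ge\lfloor\theta^{-1/\theta}\rfloor\exp(-C/\theta)$,
and so $\ln\Delta(T)\ge\theta^{-1}\ln\theta^{-1}-O(\theta^{-1})$.

\emph{Upper bound.} Fix a rational $\alpha\in(0,1)$. By Fact~\ref{fact:coding}
there is $c_\alpha\in(0,1]$ with $2^{-K(t)}\ge c_\alpha/(t(\ln t)^{1+\alpha})$
for $t\ge3$. Thus, for $k\ge3$,
\[
\Sigma_T(k)\ge\frac{c_\alpha}{(\ln k)^{1+\alpha}}\sum_{t=3}^kt^{\theta-1}
\ge\frac{c_\alpha\,(k^\theta-3^\theta)}{\theta\,(\ln k)^{1+\alpha}} .
\]
Put $v:=\theta\ln k$ and $v_0:=(1+2\alpha)\ln\theta^{-1}$. The function
$v^{-2-\alpha}\exp v$ increases for $v\ge3$. So, for small $\theta$ and all $k$
with $v\ge v_0$,
\[
\frac{\Sigma_T(k)}{\ln k}\ge\frac{c_\alpha}2\,\theta^{1+\alpha}v^{-2-\alpha}\exp v
\ge\frac{c_\alpha}2\,\theta^{-\alpha}v_0^{-2-\alpha}.
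\]
The right side tends to infinity as $\theta\to0$. For small $\theta$ it follows
that $M_T\{\log f_T>k\}\le Ck^{-2}$ whenever $k\ge\exp(v_0/\theta)$. Hence
$\Delta(T)\le\exp(v_0/\theta)+C$. Let $\alpha\to0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dominance}]
The closed set $G:=\{X:\sup_nr(X_{1:n})\le2\}$ has $\lambda(G)\ge1/2$. We choose
positions $0=n_0<n_1<n_2<\cdots$. Let $\mu_k$ be $\lambda$ conditioned on zeros
at $n_1,\dots,n_k$. Approximating $G$ by a finite union of cylinders shows that
$\mu_{k-1}(G\mid X_n=0)\to\mu_{k-1}(G)$ as $n\to\infty$. So the positions can be
chosen with $\mu_k(G)>1/4$ for every $k$.

Let $\mu$ put zeros at all $n_k$ with $k\ge1$, and uniform independent symbols
elsewhere. Then $\mu_k\to\mu$ weakly, so $\mu(G)\ge1/4$. Let $G'$ be the
intersection of $G$ with the support of $\mu$. It is closed and $\lambda$-null,
and $\mu(G')\ge1/4$. Put $P:=(M+\mu)/2$.

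For $X\in G'$ let $s_n:=M(X_{1:n})/\mu(X_{1:n})$, so that $s_n\le2V^{-k}$ when
$n\ge n_k$. Consider a stretch of positions $n_k<t\le n$, with $n<n_{k+1}$. By
\eqref{eq:holder}, its conditional $P_T$-probability is at least its conditional
$\mu$-probability times
\[
\Bigl(\frac{1+s_n}{1+s_{n_k}}\Bigr)^\beta\ge\frac1{1+2V^{-k}} .
\]
At position $n_{k+1}$, the $P$-mass of each nonzero symbol is at most $2V^{-k}$
times that of zero. So $P_T$ gives zero a probability of at least
$(1+V(2V^{-k})^\beta)^{-1}$. The product of all these factors over $k\ge0$ is a
number $\pi_T>0$. Hence $P_T(x)\ge\pi_T\,\mu(x)$ for every prefix $x$ of a member
of $G'$. As $G'$ is closed, $P_T(G')\ge\pi_T/4$.
\end{proof}

\section{Cooling}
\label{app:cold}

In this appendix and the next, $M_0\le M_1\le\cdots$ would clash with the
temperature subscript, so we write $M^{(s)}$ for the stage-$s$ approximation of
$M$. It is a finitely supported nonnegative rational function, computed from $s$
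together with its support, and $M^{(s)}\uparrow M$ pointwise.

For $x\sqsubseteq y$, the strings that branch off the path from $x$ to $y$ are
\[
\Off(x,y):=\{y_{<t}a:\ |x|<t\le|y|,\ a\ne y_t\}.
\]
Together with $y$ they form an antichain, so
\begin{equation}
\label{eq:off}
M(y)+M(\Off(x,y))\le M(x).
\end{equation}
Every extension of $x$ that is incomparable with $y$ has a prefix in $\Off(x,y)$.

\begin{proposition}[The construction]
\label{prop:construction}
Let $w_e=\lim_sw_{e,s}$ be limit-computable. Let $(\delta_e)_{e\ge1}$ be a
computable summable sequence of rationals in $(0,1/4]$. There is a sequence $z$
that prints $w$ and satisfies $\sum_t\eps_t(z)^\beta<\infty$ for every $\beta>1$
with $\sup_e\ell_e\delta_e^{\beta-1}<\infty$. If each $w_{e,s}$ changes at most
once as $s$ grows, then round $e$ uses $O(\ell_e^2/\delta_e)$ symbols.
\end{proposition}

\begin{proof}
\emph{Stations.} We enumerate strings called \emph{stations}. A station $x$ has
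a round $e\ge1$, a counter $j\ge0$, a rational \emph{capital} $A(x)>0$, and a
rational \emph{allowance} $B_s(x)$ for every $s$. At stage $0$ we create the
station $\epsilon$, with $e=1$, $j=0$, $A=1$ and $B_s=1$.

Suppose $x$ is created at stage $s_0$, with round $e$ and counter $j$. Write
\[
\ell:=\ell_e,\qquad\gamma:=2^{-j}\delta_e,\qquad v:=w_{e,s_0}.
\]
At stage $s_0+1$ we create its \emph{trial} $x^+:=x\,0^\ell v$. It has round
$e+1$, counter $0$, and
\[
A(x^+):=\gamma A(x),\qquad
B_s(x^+):=(1+4/\ell)\,\gamma\,B_s(x)-M^{(s)}(\Off(x,x^+)).
\]
We then wait for the first stage $s>s_0$ at which one of the following holds:
\[
\text{(revision)}\quad w_{e,s}\ne v;\qquad\qquad
\text{(overflow)}\quad M^{(s)}(x^+)>B_s(x^+).
\]
If both hold, we count it as a revision. At that stage we choose the least
$t\in\{1,\dots,\ell\}$ minimising $M^{(s)}(x\,0^{t-1}1)$, and create the
\emph{exit} $x^-:=x\,0^{t-1}1$. It has round $e$. Its counter is $j+1$ after a
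revision and $j$ after an overflow. For all $s'$ we set
\[
A(x^-):=(1-\gamma)A(x),\qquad
B_{s'}(x^-):=B_{s'}(x)-M^{(s')}(\Off(x,x^-)).
\]
Every station follows these rules, whatever happens to its ancestors. Each stage
creates finitely many stations, and the process is computable. By induction,
$B_s(x)$ is nonincreasing in $s$ and has a finite limit $B(x)$. The limits obey
the same recursions with $M$ in place of $M^{(s)}$.

\emph{Dominance.} The strings $x^+$ and $x^-$ are incomparable, and their
capitals sum to $A(x)$. So every antichain of stations has total capital at most
one. Let $\nu(y)$ be the supremum of the total capital of finite antichains of
stations extending $y$. This is a lower-semicomputable semimeasure. Hence there
is $c_*>0$ such that
\begin{equation}
\label{eq:cap}
M(x)\ge c_*A(x)\quad\text{for every station }x.
\end{equation}
The construction does not need to know $c_*$.

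\emph{The true path.} Put $x_0:=\epsilon$. Let $x_{i+1}$ be $x_i^-$ if that exit
is ever created, and $x_i^+$ otherwise. Step $i$ is accordingly a revision step,
an overflow step or a trial step. Let $z$ be the common extension of the $x_i$.
Write $\gamma(i)$ and $\ell(i)$ for the parameters of $x_i$, and put
$O_i:=M(\Off(x_i,x_{i+1}))$.

We have $M(x_i)\le B(x_i)$ for all $i$. This holds for $i=0$. It passes through
an exit by \eqref{eq:off}. After a trial step it holds because the overflow
condition fails at all large stages. Define
\[
\eta_i:=\frac{B(x_i)}{A(x_i)},\qquad u_i:=\frac{O_i}{A(x_{i+1})}\ge0 .
\]
Then $\eta_0=1$, and $\eta_i\ge c_*$ by \eqref{eq:cap}. The recursions give
\begin{equation}
\label{eq:eta}
\eta_{i+1}=(1+\kappa_i)\,\eta_i-u_i,\qquad
\kappa_i:=\begin{cases}
4/\ell(i)&\text{at a trial step,}\\
\gamma(i)/(1-\gamma(i))&\text{at any other step.}
\end{cases}
\end{equation}

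\emph{An overflow lowers the ratio.} Let step $i$ be an overflow at stage $s$,
and write $x,\gamma,\ell$ for $x_i,\gamma(i),\ell(i)$. For the antichain
$E:=\{x^+\}\cup\Off(x,x^+)$, the overflow condition gives
\[
M^{(s)}(E)>(1+4/\ell)\,\gamma\,B_s(x)\ge(1+4/\ell)\,\gamma\,B(x)>0 .
\]
The exit $x^-$ is the lightest of $\ell$ members of $E$, so it carries at most a
fraction $1/\ell$ of $M^{(s)}(E)$. Every other member of $E$ has a prefix in
$\Off(x,x^-)$. Therefore, using $\ell\ge2$,
\[
O_i\ge M(E\setminus\{x^-\})\ge(1-1/\ell)(1+4/\ell)\,\gamma\,B(x)
\ge(1+1/\ell)\,\gamma\,B(x).
\]
It follows that
\begin{equation}
\label{eq:drop}
\eta_{i+1}\le\eta_i\,\frac{1-(1+1/\ell)\gamma}{1-\gamma}
\le\eta_i\Bigl(1-\frac{\gamma}{\ell}\Bigr).
\end{equation}

\emph{The budget.} Let $I$ be the set of overflow steps. The true path has at
most one trial step for each $e$, and at most one revision step for each pair
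$(e,j)$. Hence
\[
\sum_{i\notin I}\kappa_i\le\sum_e\frac4{\ell_e}+\sum_{e,j}2\cdot2^{-j}\delta_e
<\infty .
\]
Put $\Lambda:=\prod_{i\notin I}(1+\kappa_i)<\infty$. By \eqref{eq:eta} and
\eqref{eq:drop},
$c_*\le\eta_n\le\Lambda\prod_{i\in I,\,i<n}(1-\gamma(i)/\ell(i))$ for every $n$.
Thus $\eta_n\le\Lambda$ and
\begin{equation}
\label{eq:budget}
\sum_{i\in I}\frac{\gamma(i)}{\ell(i)}\le\ln\frac{\Lambda}{c_*}.
\end{equation}

\emph{The path prints $w$.} Suppose the true path stayed in round $e$ forever.
Its stations are created at strictly increasing stages, and $w_{e,s}$ is
eventually constant. So all late steps would be overflows with the same
$\gamma$ and $\ell$, contradicting \eqref{eq:budget}. Hence each round ends with
a trial step. The guess at that step is never revised, so it equals $w_e$. Round
$e$ of $z$ therefore consists of finitely many blocks $0^{t-1}1$ with
$t\le\ell_e$, followed by $0^{\ell_e}w_e$. The rule of
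Definition~\ref{def:print} outputs $w_e$ at its end.

If $w_{e,s}$ changes at most once, round $e$ has at most one revision step, and
$\gamma\ge\delta_e/2$ throughout. By \eqref{eq:budget} it has
$O(\ell_e/\delta_e)$ steps, each of at most $\ell_e+1$ symbols.

\emph{The errors.} The increases of $(\eta_i)$ sum to at most
$\Lambda\sum_{i\notin I}\kappa_i$, and $\eta_i>0$. So
$\sum_i|\eta_{i+1}-\eta_i|<\infty$. By \eqref{eq:eta},
\[
u_i\le|\eta_{i+1}-\eta_i|+\Lambda\kappa_i .
\]
For $i\in I$ in round $e$,
$\kappa_i^\beta\le2^\beta\,\ell_e\delta_e^{\beta-1}\cdot\gamma(i)/\ell(i)$. With
\eqref{eq:budget} and the hypothesis on $\beta$, this gives
$\sum_i\kappa_i^\beta<\infty$, and hence $\sum_iu_i^\beta<\infty$. Finally, by
\eqref{eq:cap},
\[
\sum_{|x_i|<t\le|x_{i+1}|}\eps_t(z)\le\frac{O_i}{M(x_{i+1})}\le\frac{u_i}{c_*}.
\]
As $\beta>1$, we conclude that
$\sum_t\eps_t(z)^\beta\le\sum_i(u_i/c_*)^\beta<\infty$.
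\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:print}]
For $\beta>1$,
\[
\frac1{M_T(z_t\mid z_{<t})}
=1+\sum_{a\ne z_t}\Bigl(\frac{M(z_{<t}a)}{M(z_{1:t})}\Bigr)^\beta
\le1+\eps_t(z)^\beta .
\]
So $\sum_t\eps_t(z)^\beta<\infty$ implies $M_T(\{z\})>0$. For (i), apply
Proposition~\ref{prop:construction} with $\delta_e=2^{-e-1}$, which works for all
$\beta>1$ at once. For (ii), take $\delta_e=(e+1)^{-m}$ with an integer $m\ge2$
such that $m(\beta-1)\ge2$. The usual approximation of the halting sequence
changes at most once in each place. Round $e$ then uses $O(e^{m+4})$ symbols, so
$p=m+5$ suffices.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cold}]
(i) The probability is $M_T(\{z\})/M_T(z_{1:n})$, which tends to one.
(ii) Since $\eps_t(z)\to0$, we have $M_T(z_t\mid z_{<t})\to1$ at every fixed
$T>0$. From some $t$ on, $z_t$ is the unique most likely symbol and has
probability above $p$, so it is the only symbol retained.
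(iii) One direction is Theorem~\ref{thm:print}(i). For the other, the values of
$M$ are positive and uniformly computable from the halting problem. So are the
cylinder probabilities of $M_T$ when $T$ is computable
(cf.~\cite{leike2015}). Apply Fact~\ref{fact:vote}.
\end{proof}

\section{Temperature one}
\label{app:one}

\begin{proof}[Proof of Theorem~\ref{thm:traps}]
Let $\Phi_0,\Phi_1,\dots$ list the oracle machines with outputs in $\{0,1\}$. For
a string $y$, we say that $\Phi_i^y(n)$ is \emph{defined} if the computation
halts within $|y|$ steps and queries only positions of $y$. This is decidable,
and it persists, with the same value, when $y$ is extended. We build a partial
computable function $\psi$ with values in $\{0,1\}$, and put
\[
W_i:=\{y:\ \text{for some }n,\ \Phi_i^y(n)\text{ and }\psi(n)
\text{ are defined and differ}\}.
\]
We run one construction for each pair $(i,x_0)$ of an index and a string. Each
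has its own infinite supply of arguments for $\psi$. Fix such a pair, and put
$q(y):=c_0\lambda(y)/4\le M(y)/4$.

\emph{Probes.} A \emph{probe} $v$ has a depth $k_v$, a rational quota $q_v$ and a
decidable antichain $S_v$. The root probe has depth $0$, quota $1$ and antichain
$\{x_0\}$. Every other probe is \emph{launched at} a string $y$,
\emph{avoiding} a finite set $N$ of strings. It takes a fresh argument $n_v$ and
has quota $q(y)$. Its antichain $S_v$ consists of the minimal elements of
\[
\{u\sqsupseteq y:\ u\text{ is incomparable with every member of }N,\
\Phi_i^u(n_v)\text{ is defined}\}.
\]
At stage $s$, each probe $v$ that was launched earlier and has not yet fired acts
as follows.
\begin{enumerate}
\item[(a)] If $M^{(s)}(S_v)>q_v$, then $v$ \emph{fires}. It chooses
$b\in\{0,1\}$ such that the finite set
\[
E_v:=\{u\in S_v:\ M^{(s)}(u)>0,\ \Phi_i^u(n_v)=b\}
\]
has $M^{(s)}(E_v)>q_v/2$, and it defines $\psi(n_v):=1-b$. Then
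$E_v\subseteq W_i$. The root never fires, since $M\le1$.
\item[(b)] Otherwise it considers each $y\in S_v$ with $M^{(s)}(y)>0$. Let
$v_1,\dots,v_{j-1}$ be the children that it has already launched at $y$, where
$j\ge1$. If they have all fired and $j\,q(y)\le M^{(s)}(y)/2$, it launches a
child $v_j$ at $y$, of depth $k_v+1$, avoiding
$E_{v_1}\cup\dots\cup E_{v_{j-1}}$.
\end{enumerate}
A probe goes on acting after its ancestors have fired. Only finitely many actions
occur at each stage, so $\psi$ is partial computable and the $W_i$ are uniformly
enumerable.

\emph{Deep probes fire.} At any stage $s$ at which $v$ launches a child, the
quotas of all its children so far sum to at most $M^{(s)}(S_v)/2\le q_v/2$. So
the quotas at depth $k$ sum to at most $2^{-k}$, and $\sum_vk_vq_v\le2$. When
$S_v$ is nonempty, let $y_v$ be its first element in length-lexicographic order.
Then
\[
\nu(x):=\tfrac12\sum_{v:\ S_v\ne\emptyset,\ x\sqsubseteq y_v}k_vq_v
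\]
is a lower-semicomputable semimeasure. Hence $M(y_v)\ge c\,k_vq_v$ for a constant
$c>0$ depending on $(i,x_0)$. Every probe with $k_v>1/c$ and $S_v\ne\emptyset$
therefore fires.

\emph{A sequence without traps yields deep probes that never fire.} Let $X$ be
PA-complete, and choose $i$ such that $\Phi_i^X$ is a total extension of $\psi$.
Then no prefix of $X$ lies in $W_i$, which is (i). Suppose (ii) fails for this
$i$. Then $X$ has a prefix $x_0$ such that, for every prefix $y\sqsupseteq x_0$ of
$X$ and every finite antichain $E\subseteq W_i$ of extensions of $y$,
\begin{equation}
\label{eq:notrap}
M(E)<M(y)/8 .
\end{equation}
Consider the construction for $(i,x_0)$. We show that at every depth there is a
probe $v$ that never fires and whose antichain contains a prefix $y$ of $X$. This
will contradict the previous paragraph.

The root is such a probe. Given $v$ and $y$, suppose that the children
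$v_1,\dots,v_{j-1}$ of $v$ at $y$ have been launched and have fired, where
$j\ge1$. Each avoids the sets of its predecessors. So
$E:=E_{v_1}\cup\dots\cup E_{v_{j-1}}$ is a disjoint union, and it is an antichain
in $W_i$ of extensions of $y$. Thus $M(E)\ge(j-1)\,q(y)/2$. By
\eqref{eq:notrap}, $(j-1)\,q(y)<M(y)/4$, and so $j\,q(y)<M(y)/2$. Since $v$ never
fires, rule (b) eventually launches $v_j$.

The inequality $j\,q(y)<M(y)/2$ bounds $j$. Hence some child $v_j$ is launched
and never fires. The set that it avoids is a finite subset of $W_i$, so all long
prefixes of $X$ are incomparable with its members. Also $\Phi_i^X(n_{v_j})$ is
defined. Therefore $S_{v_j}$ contains a prefix of $X$, which completes the
induction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:one}]
Let $G_i$ be the set of sequences with a prefix in $W_i$. The hypothesis on $Q$
gives $Q(y\mid x)\ge M(y\mid x)$ for all strings $x$ and $y$. So, for a prefix
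$x$ as in Theorem~\ref{thm:traps}(ii),
\[
Q(G_i\mid x)\ge M(E)/M(x)\ge1/8 .
\]
Every PA-complete $X$ thus has an $i$ with $X\notin G_i$ and
$Q(G_i\mid X_{1:n})\not\to0$. By L\'evy's law, the sequences with this property
form a $Q$-null set for each $i$. There are countably many $i$.

The measure $M_1$ satisfies the hypothesis on $Q$. For $T>1$ we have
$M_T\ll\lambda$ by Theorem~\ref{thm:melt}, and $\lambda\le M_1/c_0$. The last
sentence of the corollary now follows from Theorem~\ref{thm:print}.
\end{proof}

\section{Earlier work and provenance}
\label{app:provenance}

The table lists the antecedents of each result. We know of no earlier statement
of the results marked new.

\begin{center}
\small
\begin{tabular}{p{0.31\linewidth} p{0.39\linewidth} p{0.2\linewidth}}
\hline
\textbf{Result} & \textbf{Antecedents} & \textbf{Role}\\
\hline
$M_T$, $\Sigma_T$, estimate \eqref{eq:zeros} & \cite{ouz2026} & known\\
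Lemma~\ref{lem:floor} & stopping and combining bets
\cite{gacs1980,dawid2011} & adapted\\
Theorems~\ref{thm:melt}, \ref{thm:critical};
Proposition~\ref{prop:dominance} & see ``Heating'' & new\\
Corollary~\ref{cor:loss} & \cite[Corollary~8.2]{ouz2026} & strengthened\\
Theorem~\ref{thm:print} & see ``Cooling'' & new\\
Theorem~\ref{thm:traps}, Corollary~\ref{cor:one} & see ``Temperature one'' & new\\
\hline
\end{tabular}
\end{center}

\paragraph{Heating.}
The tempered predictor and the role of $\Sigma_T$ in its loss are due
to~\cite{ouz2026}. Tadaki~\cite{tadaki2002} tempered program lengths, which gives
a different object, and found the divergence of the corresponding sums above
$T=1$. The semimeasure in Lemma~\ref{lem:floor} is the device that Dawid et
al.~\cite{dawid2011} use to insure against loss of evidence; they trace it to an
idea of Levin. It is also the standard passage from probability-bounded to
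expectation-bounded randomness tests~\cite{gacs1980}. The step added here is to
apply it to $M$ itself and temper the result. For Laplace's rule, tempered
sampling is a nonlinear P\'olya urn, and Rubin's theorem
(see~\cite{davis1990}) shows that one symbol eventually takes over exactly when
$T<1$.

\paragraph{Cooling.}
The nearest result is by Bauwens and Kuznetsov~\cite{bk2026}, building
on~\cite{lhg2011,ak2014}. On positions fixed by a decidable pattern, they show
that the errors of $M_1$ have summable $\beta$th powers for every $\beta>1$,
though their sum can diverge. The threshold in the exponent is the same as ours.
There the symbols predicted are computable from the past, and the remaining
positions are not scored. Theorem~\ref{thm:print} scores every position of a
sequence that computes the halting problem. Abandoning a branch once $M$ has put
too much mass on it goes back to Solovay's argument that $M$ leaks, as presented
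in~\cite{lhg2011}. Reserves of weight play a central part in the game of Andreev
and Kumok~\cite{ak2014}.

\paragraph{Temperature one.}
Defining a partial function against the heavier of two answers is the argument
of~\cite{js1972,levin2013}. Bienvenu, H\"olzl, Miller and Nies~\cite{bhmn2014}
show that a Martin-L\"of random sequence computes the halting problem exactly
when it has lower density zero in some effectively closed class containing it.
Theorem~\ref{thm:traps} is an analogue of one direction, with $M$ in place of
Lebesgue measure and with no randomness hypothesis. Its nested quotas are in the
spirit of the decanter method~\cite{dhns2003}.

\end{document}
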